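# Exact Order of Convergence of the Half-Space Relaxation Projection Method for Multiple-Set Split Feasibility Problems with Regular Separable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Taddele, Kumam, Gebrie and Sitthithakerngkiet proved that their half-space relaxation projection algorithm converges strongly to the projection of an anchor $u$ onto the solution set of a consistent multiple-set split feasibility problem with bounded subdifferentials. We study how fast it converges on a given problem. Let $G(t)$ be the amount by which the optimal value of this projection problem drops when the constraints are replaced by a quadratic penalty of weight $1/t$. Suppose that $u$ is not a solution, that each constraint by itself has a linear error bound, and that the anchoring parameters decrease regularly, as $\alpha_n=1/(n+1)$ does. Then the largest error from step $n$ onward lies between constant multiples of $G(\alpha_n)$ and $\sqrt{G(\alpha_n)}$. Our main result is that its order is exactly $G(\alpha_n)$ for separable constraints, a class containing all finite sums of convex functions of linear forms. This needs no smoothness, no genericity of the anchor, and no error bound or constraint qualification for the intersection. For convex quadratic and polyhedral constraints in finite dimensions, the order is $\alpha_n^{1/(2^{k+1}-1)}$ for an explicit integer $k$ that depends on the anchor. We also extend strong convergence to a range of step sizes whose upper limit is optimal.

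**Keywords:** multiple-set split feasibility problem; relaxed CQ algorithm; Halpern iteration; exact convergence rate; Hilbert space

**MSC:** 47J25; 65K10; 90C25; 41A25

## 1. Introduction

### 1.1. Multiple-Set Split Feasibility Problem

A split inverse problem couples two problems, posed in different spaces, through a linear operator [1]. Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. The Multiple-Set Split Feasibility Problem (MSSFP) of Censor et al. [2], which extends the problem of Censor and Elfving [3], asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^N C_i:\ Ax\in\bigcap_{j=1}^M Q_j\Big\}.\tag{1}$$

Throughout, $\Omega\ne\emptyset$, $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$. The functions $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ are convex and subdifferentiable, and their subdifferentials are bounded on bounded sets.

Byrne's CQ algorithm [4] requires exact projections and the norm of $A$. Yang [5] replaced the sets by half-spaces, and López et al. [6] removed the need for $\|A\|$. Taddele et al. [7] combined these ideas with Halpern's anchoring [8] in the Half-Space Relaxation Projection Algorithm (HSRPA). Their main theorem states that, under the assumptions above, the iterates converge strongly to $\bar x=P_\Omega u$, where $u$ is the anchor. It gives no rate.

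### 1.2. Anchored Projection Methods and Their Rates

Write $\phi_1,\dots,\phi_{N+M}$ for the functions $c_i$ and $q_j\circ A$, and put

$$S_l=\{\phi_l\le0\},\qquad r(x)=\max_l\phi_l(x)^+,\qquad d(x)=\max_l\operatorname{dist}(x,S_l).$$

The closest quantitative result is due to Barros, Guigues, Behling and Santos [9]. They treat Halpern iterations of a broad class of projection-type operators in Euclidean space. Under the error bound $\operatorname{dist}(x,\Omega)\le Kd(x)^\gamma$ and mild conditions on the anchoring parameters $\alpha_n$, they prove

$$\|x_n-\bar x\|=O\big(\alpha_n^{\gamma/(4-2\gamma)}\big).\tag{2}$$

For alternating projections without an anchor, upper bounds in terms of the singularity degree appear in [10], and exact orders for certain pairs of sets appear in [11]. Dykstra-type methods, which use exact projections and dual variables, can be faster under suitable regularity assumptions [12].

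An error bound cannot determine the rate of an anchored method, because the rate changes with the anchor while the sets stay fixed (Example 2). We use instead the *penalty gaps*

$$G_\pi(t)=\|u-\bar x\|^2-\min_{x\in H_1}\Big\{\|u-x\|^2+\frac{\pi(x)^2}{t}\Big\},\qquad t>0,\quad \pi\in\{r,d\},$$

and we write $G=G_r$. They play a role similar to that of variational source conditions in regularization theory [13]. Our rates assume $u\notin\Omega$ and

$$0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le1\quad\text{for all large }n.\tag{3}$$

This holds for $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Let $E_n$ be the largest error of HSRPA from step $n$ onward, as defined in (7). We prove the following.

1. On every problem, $G_d(\alpha_n)\lesssim E_n\lesssim\sqrt{G(\alpha_n)}$ (Theorem 1).
2. If the constraints are separable and each has its own linear error bound, then $E_n\asymp G(\alpha_n)$ (Theorem 2). This is the main result.
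3. For such problems with quadratic or polyhedral constraints in finite dimensions, the possible exponents are exactly $1,\frac13,\frac17,\frac1{15},\dots$. A finite procedure tells which one occurs (Theorem 3).

Theorem 1 also contains the theorem of [7], with an upper limit on the step sizes that cannot be increased (Example 1).

The proof of Theorem 2 uses a norm that is a weighted maximum of norms of projections onto finitely many subspaces. Functions of this kind were constructed by Graf [14] and Yafaev [15] in many-body scattering theory. The idea is also related to the perceptron cycling theorem [16]. The procedure in Theorem 3 is a form of facial reduction [17], and the error estimate in its proof is of the type found by Wang and Pang [18]. Here the reduction stops at a stage determined by the anchor.

Section 2 collects definitions and auxiliary facts. Section 3 recalls the algorithm and proves the theorems. Section 4 contains examples and an application, and Section 5 concludes.

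## 2. Preliminary

We use the standard subdifferential rules for continuous convex functions [19]. The notation $a\lesssim b$ means $a\le Kb$ with a constant independent of the running variable. The constant may depend on the problem, the anchor, the starting point and the parameters. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

**In all proofs we translate the origins of $H_1$ and $H_2$ to $\bar x$ and $A\bar x$, so that $\bar x=0$.** Then $\pi(\theta x)\le\theta\pi(x)$ for $\theta\in[0,1]$, and

$$G_\pi(t)=\max_{x\in H_1}\big\{2\langle u,x\rangle-\|x\|^2-\pi(x)^2/t\big\}.\tag{4}$$

**Definition 1.** The constraint $\phi_l$ is *regular* if $\operatorname{dist}(x,S_l)\lesssim\phi_l(x)^+$ on each bounded set.

This concerns one constraint at a time and does not restrict how the sets meet. It holds if $\phi_l(x_0)<0$ for some $x_0$, because convexity then gives $\operatorname{dist}(x,S_l)\le\|x-x_0\|\phi_l(x)^+/|\phi_l(x_0)|$. It holds for polyhedral $\phi_l$ by Hoffman's bound [20], and for $\phi_l(x)=\|Ax-b\|$ when $A$ has closed range.

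**Lemma 1.** *Let $\pi\in\{r,d\}$, and let $p_t$ be the maximizer in (4).*

*(i) $\|p_t-\bar x\|^2\le G_\pi(t)\le\|u-\bar x\|^2$.*

*(ii) $G_\pi$ is nondecreasing, $G_\pi(t)/t$ is nonincreasing, and $G_\pi(t)\to0$ as $t\downarrow0$.*

*(iii) If $u\notin\Omega$, then $G_\pi>0$ and $t\lesssim G_\pi(t)$ for $t\le1$.*

*(iv) If all constraints are regular, then $G\asymp G_d$.*

**Proof.** Part (i) follows from strong concavity, by comparing $p_t$ with $0$, and from the definition.

(ii) Monotonicity is clear. Since $\pi(x)^2/t$ is jointly convex, $G_\pi$ is concave. It is nonnegative, so $G_\pi(t)/t$ is nonincreasing. We have $\pi(p_t)^2\le t\|u\|^2$, so $p_t$ converges weakly to some $p\in\Omega$ along a sequence $t\downarrow0$. Hence $\lim G_\pi(t)\le\|u\|^2-\|u-p\|^2\le0$.

(iii) Take $x=\theta u$ in (4) with small $\theta>0$, and use (ii).

(iv) The $\phi_l$ are Lipschitz on bounded sets. With regularity, this gives $r/K\le d\le Kr$ on the ball $\|x\|\le\|u\|$ for some $K\geq 1$. This ball contains all maximizers. Thus $G(t)\le G_d(K^2t)\le K^2G_d(t)$, and symmetrically. $\square$

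**Definition 2.** A continuous convex function $\phi$ with $\phi(\bar x)\le0$ is *separable at $\bar x$* if there is a function

$$h(x)=\max_{a\in F}\langle a,x\rangle+\sum_{i=1}^m\varphi_i(P_{W_i}x)\tag{5}$$

with the following properties.

- **(S1)** $F$ is finite and nonempty. Each $W_i$ is a finite-dimensional subspace or all of $H_1$. Each $\varphi_i:W_i\to\mathbb R$ is continuous and convex, with $\varphi_i(y)=o(\|y\|)$ as $y\to0$.
- **(S2)** For some $\theta\in(0,1]$, we have $\langle\nu,y\rangle\ge\theta\|\nu\|\|y\|$ for all small $y\in W_i$ and all $\nu\in\partial\varphi_i(y)$.
- **(S3)** If $x$ is small and $\phi(\bar x+x)>0$, then $h(x)>0$ and $\partial\phi(\bar x+x)\subset\mathbb R_+\partial h(x)$.

The next lemma allows one to check this without knowing $\bar x$.

**Lemma 2.** *The following functions are separable at every point where they are nonpositive.*

*(i) Finite sums of*

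- *polyhedral convex functions;*
- *functions $\psi(\langle b,x\rangle)$, where $\psi:\mathbb R\to\mathbb R$ is an arbitrary convex function;*
- *functions $\chi(Bx)$, where $\chi$ is convex with a locally Lipschitz and locally strongly monotone gradient, and $B$ is a bounded linear operator into a Hilbert space that has finite rank or is bounded below.*

*(ii) The functions $\|x-b\|-t$ and $\|Bx-b\|_p-t$, where $B:H_1\to\mathbb R^m$ is bounded and linear, $1\le p\le\infty$ and $t\ge0$.*

**Proof.** If $\phi(0)<0$, then (S3) is vacuous. So let $\phi(0)=0$.

(i) Write $\psi(s)-\psi(0)=\max\{\psi'_-(0)s,\psi'_+(0)s\}+\tilde\psi(s)$. The function $\tilde\psi$ is convex on each half-line, nonnegative and $o(|s|)$. Hence it is convex. It gives a term of (5) with $W=\mathbb Rb$, and on a line (S2) holds with $\theta=1$.

For $\chi(Bx)$, take $W=(\ker B)^\perp$ and $\varphi(y)=\chi(By)-\chi(0)-\langle\nabla\chi(0),By\rangle$. Near $0$ in $W$ we have $\|y\|^2\lesssim\langle\nabla\varphi(y),y\rangle$ and $\|\nabla\varphi(y)\|\lesssim\|y\|$, which gives (S2).

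The remaining terms add up to a polyhedral function vanishing at $0$. Near $0$ it has the form $\max_{a\in F}\langle a,x\rangle$. Thus $\phi=h$ near $0$.

(ii) The case $p=\infty$ is polyhedral. Otherwise $(\phi+t)^p-t^p$ is covered by (i), with $p=2$ for the Hilbert norm. It has the same sign as $\phi$. Where $\phi>0$, its subdifferential is a positive multiple of $\partial\phi$. $\square$

**Lemma 3.** *Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $a_n\ge0$ and, for large $n$,*

$$a_{n+1}\le\max\{(1-\alpha_n)a_n,\ KG(\alpha_n)\}.$$

*Then $a_n\to0$. If $u\notin\Omega$ and (3) holds, then $a_n\lesssim G(\alpha_n)$.*

**Proof.** For large $m$ and $n>m$,

$$a_n\le\max\Big\{a_m\prod_{i=m}^{n-1}(1-\alpha_i),\ K\sup_{i\ge m}G(\alpha_i)\Big\},$$

so $a_n\to0$. Condition (3) gives $(1-\alpha_n)\alpha_{n-1}\le\alpha_n$. By Lemma 1(ii), $(1-\alpha_n)G(\alpha_{n-1})\le G(\alpha_n)$. Induction now yields $a_n\lesssim G(\alpha_{n-1})\lesssim G(\alpha_n)$. $\square$

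## 3. Half-Space Relaxation Projection Algorithm and Its Order of Convergence

We recall the algorithm of [7]. The half-spaces are built at $z_n$, as in the convergence proof and the first example of that paper. Put

$$\sigma^*=\frac{4\min\{\lambda_1,\lambda_2\}}{\lambda_1^2+\lambda_2^2}.$$

---

**Algorithm 1: HSRPA**

**Initialization:** Choose $u,x_1\in H_1$ and positive parameters such that:

- **(C1)** $\lambda_1+\lambda_2=1$ and $\sum_{j=1}^M\delta_j=1$.
- **(C2)** $\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C3)** $0<\inf_n\beta_n\rho_n\le\sup_n\beta_n\rho_n<\sigma^*$.

**Iterative Step:** Set $z_n=(1-\alpha_n)x_n+\alpha_nu$. Choose $\xi_{i,n}\in\partial c_i(z_n)$ and $\varepsilon_{j,n}\in\partial q_j(Az_n)$, and form

$$C_{i,n}=\{x:c_i(z_n)\le\langle\xi_{i,n},z_n-x\rangle\},\qquad Q_{j,n}=\{y:q_j(Az_n)\le\langle\varepsilon_{j,n},Az_n-y\rangle\}.$$

Let $g_n$ be a longest vector among the $(I-P_{C_{i,n}})z_n$, and let $w_{j,n}=(I-P_{Q_{j,n}})Az_n$. Compute

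$$y_n=z_n-\sum_{j=1}^M\delta_j\tau_{j,n}(\lambda_1g_n+\lambda_2A^*w_{j,n}),\qquad x_{n+1}=(1-\beta_n)z_n+\beta_ny_n,$$

where

$$\tau_{j,n}=\frac{\rho_n}{2}\,\frac{\|g_n\|^2+\|w_{j,n}\|^2}{\|g_n\|^2+\|A^*w_{j,n}\|^2},\tag{6}$$

with $\tau_{j,n}=0$ if the denominator vanishes.

---

The conditions in [7] keep $\beta_n$ in a compact subset of $(0,1)$ and $\rho_n$ in a compact subset of $(0,4\min_i\lambda_i/\max_i\lambda_i)$. They imply (C3), because $\lambda_1^2+\lambda_2^2\le\max_i\lambda_i$. This inequality is strict when $\lambda_1\ne\lambda_2$. We measure the error by

$$E_n=\sup_{i\ge n}\max\{\|x_i-\bar x\|,\|z_i-\bar x\|\}.\tag{7}$$

**Lemma 4.** *Let $\eta=2-2\sup_n\beta_n\rho_n/\sigma^*$ and $s_n=z_n-x_{n+1}$. Then $s_n=\sum_lt_l\xi_l$, where $\xi_l\in\partial\phi_l(z_n)$, $t_l\ge0$, and $t_l=0$ unless $\phi_l(z_n)>0$. The iterates are bounded, and $D_n=\sum_lt_l\phi_l(z_n)$ satisfies*

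$$\|s_n\|^2\le2D_n,\qquad r(z_n)^2\lesssim D_n,\tag{8}$$

$$\|x_{n+1}-p\|^2\le\|z_n-p\|^2-\eta D_n+2\sqrt{2D_n}\,d(p)\qquad\text{for all }p\in H_1.\tag{9}$$

**Proof.** We drop the index $n$. For the selected index $i$ and every $j$,

$$g=\frac{c_i(z)^+}{\|\xi_i\|^2}\xi_i,\qquad w_j=\frac{q_j(Az)^+}{\|\varepsilon_j\|^2}\varepsilon_j.$$

These are read as $0$ for satisfied constraints. Since $A^*\varepsilon_j\in\partial(q_j\circ A)(z)$, we obtain the representation of $s$. With $\hat\tau_j=\beta\tau_j$ and $\Sigma=\sum_lt_l\|\xi_l\|$,

$$\Sigma=\sum_j\delta_j\hat\tau_j(\lambda_1\|g\|+\lambda_2\|A^*w_j\|),\qquad D=\sum_j\delta_j\hat\tau_j(\lambda_1\|g\|^2+\lambda_2\|w_j\|^2).$$

The Jensen and Cauchy–Schwarz inequalities, together with (6), give

$$\|s\|^2\le\Sigma^2\le\frac{\beta\rho(\lambda_1^2+\lambda_2^2)}2\sum_j\delta_j\hat\tau_j(\|g\|^2+\|w_j\|^2)\le\frac{2\beta\rho}{\sigma^*}D\le(2-\eta)D.$$

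Applying the subgradient inequality at the point $P_{S_l}p$ gives $\langle\xi_l,z-p\rangle\ge\phi_l(z)-\|\xi_l\|d(p)$. Hence $\langle s,z-p\rangle\ge D-\Sigma\,d(p)$. Expanding $\|z-p-s\|^2$ proves (9).

With $p=0$ we get $\|x_{n+1}\|\le\|z_n\|\le\max\{\|x_n\|,\|u\|\}$. So the iterates and the chosen subgradients are bounded, and $r(z)^2\lesssim\max_j(\|g\|^2+\|w_j\|^2)$.

If the denominator in (6) is nonzero, then $\hat\tau_j\ge\beta\rho/(2\max\{1,\|A\|^2\})$. If it is zero, then $g=0$. In that case $w_j=0$ as well, because $0\in Q_{j,n}$ gives $\|w_j\|^2\le\langle w_j,Az\rangle=0$. Therefore $r(z)^2\lesssim D$. $\square$

With $\bar x=0$, the definition of $z_n$ and (9) give

$$\|x_{n+1}\|^2+\eta D_n\le\|z_n\|^2\le(1-\alpha_n)^2\|x_n\|^2+2\alpha_n\langle u,z_n\rangle.\tag{10}$$

**Lemma 5.** *Let $\bar x=0$. There is a constant $K_0$ such that, whenever $\eta D_n<2\alpha_n\langle u,z_n\rangle$,*

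$$\langle u,z_n\rangle\le\tfrac14\|z_n\|^2+K_0G(\alpha_n).$$

**Proof.** For such $n$, (8) gives $r(z_n)^2\le K_0\alpha_n\langle u,z_n\rangle$ with a fixed $K_0\ge4$. Take $x=z_n/4$ and $t=K_0\alpha_n/4$ in (4). This yields

$$\tfrac14\langle u,z_n\rangle-\tfrac1{16}\|z_n\|^2\le G(K_0\alpha_n/4)\le\tfrac14K_0G(\alpha_n).\qquad\square$$

**Theorem 1.** *Under (C1)–(C3), the sequence $\{x_n\}$ converges strongly to $\bar x=P_\Omega u$. If also $u\notin\Omega$ and (3) holds, then*

$$G_d(\alpha_n)\lesssim E_n\lesssim\sqrt{G(\alpha_n)}.$$

**Proof.** *Convergence and the upper bound.* We claim that

$$\|x_{n+1}\|^2\le\max\{(1-\alpha_n)\|x_n\|^2,\ 4K_0G(\alpha_n)\}.\tag{11}$$

If $\eta D_n\ge2\alpha_n\langle u,z_n\rangle$, this follows from (10). Otherwise (10) and Lemma 5 give

$$\big(1-\tfrac{\alpha_n}2\big)\|z_n\|^2\le(1-\alpha_n)\cdot(1-\alpha_n)\|x_n\|^2+\tfrac{\alpha_n}2\cdot4K_0G(\alpha_n).$$

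Since $\|x_{n+1}\|\le\|z_n\|$, this again gives (11). By Lemma 3, $x_n\to0$.

Under the additional assumptions, Lemma 3 gives $\|x_n\|^2\lesssim G(\alpha_n)$. Moreover, $\|z_n-x_n\|\lesssim\alpha_n\lesssim G(\alpha_n)$, and $G(\alpha_n)$ is eventually nonincreasing. The upper bound follows.

*The lower bound.* Let (3) hold from the index $m$ onward. Let $n$ be the first index with $\sum_{i=m}^n\alpha_i\ge4$. Since $\alpha_{i+1}\ge\alpha_i/(1+\alpha_i)\ge\alpha_ie^{-\alpha_i}$, we have $\alpha_i\ge e^{-4}\alpha_m$ for $m\le i\le n$.

Put $t=\eta e^{-4}\alpha_m/2$ and $\Gamma=G_d(t)>0$. Let $p$ be the corresponding maximizer in (4). By (9), for $m\le i\le n$,

$$\|x_{i+1}-p\|^2\le\|z_i-p\|^2+\frac2\eta d(p)^2\le\|z_i-p\|^2+\alpha_i\frac{d(p)^2}t.$$

Since $u-z_i=(1-\alpha_i)(u-x_i)$, we also have

$$\begin{aligned}\|z_i-p\|^2&=(1-\alpha_i)\|x_i-p\|^2+\alpha_i\|u-p\|^2-\alpha_i(1-\alpha_i)\|u-x_i\|^2\\&\le\|x_i-p\|^2+\alpha_i\big(\|u-p\|^2-\|u-z_i\|^2\big).\end{aligned}$$

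Now $\|u-p\|^2+d(p)^2/t=\|u\|^2-\Gamma$ and $\|u-z_i\|^2\ge\|u\|^2-2\|u\|E_m$. Hence

$$\|x_{i+1}-p\|^2\le\|x_i-p\|^2+\alpha_i(2\|u\|E_m-\Gamma).$$

Suppose that $E_m\le\Gamma/(4\|u\|)$. Lemma 1(i) then gives $E_m\le\sqrt\Gamma/4$ and $\|p\|\le\sqrt\Gamma$. Summing over $i$, we obtain

$$2\Gamma\le\|x_m-p\|^2\le\tfrac{25}{16}\Gamma,$$

a contradiction. Therefore

$$E_m>\frac{\Gamma}{4\|u\|}\ge\frac{\eta e^{-4}}{8\|u\|}G_d(\alpha_m).\qquad\square$$

The main theorem shows that, for separable constraints, the recursion (11) holds for a norm in place of a squared norm.

**Theorem 2.** *Assume (C1)–(C3) and $u\notin\Omega$, and let every $\phi_l$ be separable at $\bar x$. Then there are an equivalent norm $\|\cdot\|_*$ on $H_1$ and a constant $K$ such that, for all large $n$,*

$$\|x_{n+1}-\bar x\|_*\le\max\{(1-\alpha_n)\|x_n-\bar x\|_*,\ KG(\alpha_n)\}.\tag{12}$$

*If (3) holds, then $E_n\lesssim G(\alpha_n)$. If, in addition, every $\phi_l$ is regular, then*

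$$E_n\asymp G(\alpha_n)\asymp G_d(\alpha_n).$$

**Proof.** *Construction of the norm.* Fix a model (5) for each constraint, with a common $\theta$. Let $\mathcal Y$ be the finite family of all subspaces $a^\perp$ ($a\in F$) and $W_i^\perp$ arising from these models. Let $\mathcal L$ consist of $H_1$, of $u^\perp$, and of all intersections of $u^\perp$ with one or more members of $\mathcal Y$.

There is $\kappa\ge1$ such that

$$\operatorname{dist}(v,L\cap Y)\le\kappa\operatorname{dist}(v,Y)\qquad(L\in\mathcal L,\ Y\in\mathcal Y,\ v\in L).\tag{13}$$

Indeed, the two distances agree if $Y=\{0\}$. Otherwise $Y$ has finite codimension, and both are norms on the finite-dimensional space $L/(L\cap Y)$.

Put $R=1+2/\sqrt\eta$ and $\omega=\theta/(4\kappa R)\le1/4$. Let $m(L)\ge1$ be the number of members of $\mathcal L$ contained in $L$, and put $\zeta_L=\omega^{m(L)}$. Then $\zeta_{H_1}\le\zeta_L\le\omega$, and $\zeta_{L'}\ge\zeta_L/\omega$ whenever $L'\subsetneq L$. Define

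$$\|x\|_*^2=\max_{L\in\mathcal L}\,(1+\zeta_L^2)\|P_Lx\|^2.$$

This is a norm, and $\|x\|\le\|x\|_*\le2\|x\|$.

*The maximizing subspace.* By Theorem 1, $z_n\to0$. Fix a large $n$, and write $x,z,x^+,s,D,\alpha$ for $x_n,z_n,x_{n+1},s_n,D_n,\alpha_n$. We may assume $x^+\ne0$. Let $L$ attain the maximum in $\|x^+\|_*$, and put $v=P_Lx^+$. Since $\|x^+\|^2\le(1+\zeta_L^2)\|v\|^2$,

$$\|x^+-v\|\le\zeta_L\|v\|.\tag{14}$$

Let $L'\in\mathcal L$ with $L'\subsetneq L$. Then $P_{L'}x^+=P_{L'}v$, so maximality gives

$$\operatorname{dist}(v,L')^2\ge\frac{\zeta_{L'}^2-\zeta_L^2}{1+\zeta_{L'}^2}\|v\|^2\ge\frac{\zeta_{L'}^2}4\|v\|^2\ge\frac{\zeta_L^2}{4\omega^2}\|v\|^2.\tag{15}$$

We prove (12) in three cases, using $\alpha\lesssim G(\alpha)$.

*Case 1: $L=H_1$.* If $\eta D\ge2\alpha\langle u,z\rangle$, then (10) gives $\|x^+\|\le(1-\alpha)\|x\|$. Multiplying by $(1+\zeta_{H_1}^2)^{1/2}$ yields $\|x^+\|_*\le(1-\alpha)\|x\|_*$.

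Otherwise $\langle u,z\rangle>0$, and (8) gives $\|s\|^2\lesssim\alpha\langle u,z\rangle$. Thus $\|s\|\lesssim\alpha+\langle u,z\rangle$. By (15) with $L'=u^\perp$, we have $\|x^+\|\lesssim|\langle u,x^+\rangle|$. Using $z=x^++s$ and Lemma 5, we get

$$\|z\|\lesssim\langle u,z\rangle+\|s\|\lesssim\langle u,z\rangle+\alpha\lesssim\|z\|^2+G(\alpha).$$

For large $n$ the term $\|z\|^2$ can be absorbed on the left. Hence $\|x^+\|_*\le2\|z\|\lesssim G(\alpha)$.

*Case 2: $L\ne H_1$ and $\eta D\ge2\zeta_L^2\|v\|^2$.* Here $\|x^+\|_*\lesssim\sqrt D$, so $\|z\|\lesssim\sqrt D$ by (8). By (10),

$$\|x^+\|_*^2\le\|x^+\|^2+\tfrac\eta2D\le(1-\alpha)^2\|x\|_*^2+2\alpha\|u\|\|z\|-\tfrac\eta2D.$$

If the last two terms have a nonpositive sum, then (12) holds. Otherwise $D\lesssim\alpha\sqrt D$, and so $\|x^+\|_*\lesssim\alpha\lesssim G(\alpha)$.

*Case 3: $L\ne H_1$ and $\eta D<2\zeta_L^2\|v\|^2$.* By (8) and (14), $\|z-v\|\le R\zeta_L\|v\|$. In particular, $\|z\|\le2\|v\|$. If $Y\in\mathcal Y$ does not contain $L$, then (15) applies to $L'=L\cap Y$. With (13), this gives

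$$\operatorname{dist}(v,Y)\ge\frac{2R\zeta_L}{\theta}\|v\|\ge\max\Big\{\frac2\theta\|z-v\|,\ \zeta_L\|z\|\Big\}.\tag{16}$$

We claim that $\langle s,v\rangle\ge0$. By Lemma 4 and (S3), it suffices to show $\langle\xi,v\rangle\ge0$ whenever $h$ is one of the models, $h(z)>0$ and $\xi\in\partial h(z)$. Such a $\xi$ is a sum of vectors $\nu_i\in\partial\varphi_i(P_{W_i}z)\subset W_i$ and of a convex combination of those $a\in F$ that attain the maximum in (5) at $z$. We check each kind of term.

If $L\subset W_i^\perp$, then $\langle\nu_i,v\rangle=0$. Otherwise (16) gives

$$\|P_{W_i}z\|\ge\operatorname{dist}(v,W_i^\perp)-\|z-v\|\ge\|z-v\|/\theta.$$

By (S2), $\langle\nu_i,v\rangle\ge\|\nu_i\|\big(\theta\|P_{W_i}z\|-\|z-v\|\big)\ge0$.

Now let $a$ attain the maximum, and suppose that $\langle a,v\rangle<0$. Then $a\ne0$ and $L\not\subset a^\perp$. By (16),

$$\langle a,z\rangle\le-\|a\|\operatorname{dist}(v,a^\perp)+\|a\|\|z-v\|\le-\tfrac12\zeta_{H_1}\|a\|\|z\|.$$

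By (S1), $h(z)=\langle a,z\rangle+o(\|z\|)$. There are only finitely many models and vectors $a$, so $h(z)\le0$ once $n$ exceeds a fixed index. This contradiction proves the claim.

Since $v\in L\subset u^\perp$, we conclude that

$$\|v\|^2=\langle x^+,v\rangle=(1-\alpha)\langle x,v\rangle-\langle s,v\rangle\le(1-\alpha)\|P_Lx\|\|v\|.$$

Hence $\|x^+\|_*\le(1-\alpha)\|x\|_*$, and (12) is proved.

Under (3), Lemma 3 gives $\|x_n\|\lesssim G(\alpha_n)$. As in Theorem 1, this implies $E_n\lesssim G(\alpha_n)$. The last assertion follows from Theorem 1 and Lemma 1(iv). $\square$

**Remark 1.**

(i) Suppose that $\operatorname{dist}(x,\Omega)\lesssim r(x)^\gamma$ near $\bar x$, with $0<\gamma\le1$. Then $\langle u-\bar x,x-\bar x\rangle\lesssim r(x)^\gamma$ there, and (4) gives $G(t)\lesssim t^{\gamma/(2-\gamma)}$ as $t\downarrow0$. For regular constraints, the upper bound in Theorem 1 therefore recovers (2) for HSRPA.

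(ii) The function $G_d$ depends only on the sets and the anchor. The choice $c_i=\operatorname{dist}(\cdot,C_i)$, $q_j=\operatorname{dist}(\cdot,Q_j)$ turns HSRPA into a method with exact projections, and Theorem 1 still applies. Thus, for regular separable constraints, exact projections cannot improve the order. Neither can any choice of $\beta_n,\rho_n,\lambda_i,\delta_j$ allowed by (C1) and (C3).

**Corollary 1.** *Under all the assumptions of Theorem 2, $E_n\asymp\alpha_n$ if and only if the projection problem has Lagrange multipliers, that is,*

$$u-\bar x\in\sum_{l:\,\phi_l(\bar x)=0}\mathbb R_+\partial\phi_l(\bar x).$$

*Otherwise $E_n/\alpha_n\to\infty$ and $\sup_{i\ge n}\|x_i-\bar x\|\asymp G(\alpha_n)$.*

**Proof.** By the rule for the subdifferential of a maximum, multipliers exist exactly when $\langle u,\cdot\rangle\le\mu r$ for some $\mu>0$. In that case (4) gives $G(t)\le\mu^2t$.

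Conversely, suppose that $G(t)\le\mu^2t$ for all $t$. Then

$$2\langle u,x\rangle-\|x\|^2\le\inf_{t>0}\big(\mu^2t+r(x)^2/t\big)=2\mu r(x).$$

Replace $x$ by $\theta x$, divide by $\theta$ and let $\theta\downarrow0$. This gives $\langle u,\cdot\rangle\le\mu r$.

So, without multipliers, the monotone function $G(t)/t$ tends to infinity as $t\downarrow0$. The conclusions follow from Theorem 2 and $\|z_i-x_i\|\lesssim\alpha_i$. $\square$

We now compute $G$ when $\dim H_1<\infty$, $u\notin\Omega$, and each $\phi_l$ is convex quadratic or polyhedral. List the quadratic constraints and the affine pieces of the polyhedral constraints that vanish at $\bar x$. Written as functions of the displacement $x$ from $\bar x$, they are

$$h_l(x)=\langle a_l,x\rangle+\|B_lx\|^2,\qquad l\in I.$$

For small $x$ we have $r(\bar x+x)=\max_{l\in I}h_l(x)^+$. Starting from $X_0=H_1$, define

$$\begin{aligned}T_j&=\{v\in X_j:\langle a_l,v\rangle\le0\text{ for all }l\in I\},\\ I_j&=\{l\in I:\langle a_l,v\rangle=0\text{ for all }v\in T_j\},\\ X_{j+1}&=\{v\in X_j:\langle a_l,v\rangle=0\text{ and }B_lv=0\text{ for all }l\in I_j\}.\end{aligned}$$

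The *depth* of $u$ is the least $k\ge0$ such that $\langle u-\bar x,v\rangle\le0$ for all $v\in T_k$.

**Theorem 3.** *Let $\dim H_1<\infty$, and let each $\phi_l$ be either polyhedral or a convex quadratic function that takes a negative value. Assume (C1)–(C3), (3) and $u\notin\Omega$. Then the depth $k$ of $u$ is finite, and*

$$E_n\asymp\alpha_n^{1/(2^{k+1}-1)}.$$

**Proof.** The constraints are regular and separable. By Theorem 2, it suffices to show that $k$ is finite and that $G(t)\asymp t^{1/(2^{k+1}-1)}$ as $t\downarrow0$.

*Finiteness.* Adding one vector of $T_j$ for each $l\notin I_j$ and rescaling, we find $v_j\in T_j$ with $\langle a_l,v_j\rangle\le-1$ for all $l\notin I_j$. The sets $I_j$ increase, so $I_j=I_{j-1}$ for some $j\ge1$. For this $j$, the functions $h_l$ with $l\in I_j$ vanish on $X_j$. Hence, for $v\in T_j$ and $\epsilon>0$, small positive multiples of $v+\epsilon v_j$ lie in $\Omega$. Since $P_\Omega u=0$, we get $\langle u,v+\epsilon v_j\rangle\le0$. Letting $\epsilon\downarrow0$ shows $k\le j$.

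*Upper bound.* By Farkas' lemma, a vector $w$ with $\langle w,\cdot\rangle\le0$ on $T_j$ belongs to $X_j^\perp+\operatorname{cone}\{a_l:l\in I\}$. Since $\langle a_l,x\rangle\le r(x)$ for small $x$, this gives

$$\langle w,x\rangle\lesssim\operatorname{dist}(x,X_j)+r(x).\tag{17}$$

Apply (17) to $w=-a_l$ with $l\in I_j$, and use $h_l\le r$. We obtain

$$|\langle a_l,x\rangle|+\|B_lx\|^2\lesssim\operatorname{dist}(x,X_j)+r(x).$$

The seminorm $\operatorname{dist}(x,X_j)+\sum_{l\in I_j}(|\langle a_l,x\rangle|+\|B_lx\|)$ has kernel $X_{j+1}$, so it is equivalent to $\operatorname{dist}(x,X_{j+1})$. By induction, $\operatorname{dist}(x,X_j)\lesssim r(x)^{2^{-j}}$ for small $x$.

Now (17), with $w=u$ and $j=k$, gives $\langle u,x\rangle\lesssim r(x)^{2^{-k}}$. The maximizers in (4) tend to $0$. Therefore, for small $t$,

$$G(t)\le\sup_{s\ge0}\big(Ks^{2^{-k}}-s^2/t\big)\lesssim t^{1/(2^{k+1}-1)}.$$

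*Lower bound.* For $k=0$, use Lemma 1(iii). For $k\ge1$, we first show that each $v\in T_j$ admits a curve with

$$p(s)=sv+O(s^2),\qquad r(p(s))=O\big(s^{2^{j+1}}\big)\qquad(s\downarrow0).\tag{18}$$

For $j=0$, take $p(s)=sv$. For $j\ge1$, let $\tilde p$ be the curve already obtained for $v_{j-1}\in T_{j-1}$. Fix $\Lambda>\max_l\|B_lv\|^2$, and put $p(s)=sv+\tilde p(\Lambda s^2)$.

If $l\in I_{j-1}$, then $v\in X_j$ gives $h_l(p(s))=h_l(\tilde p(\Lambda s^2))\lesssim s^{2^{j+1}}$. If $l\notin I_{j-1}$, then

$$h_l(p(s))\le(\|B_lv\|^2-\Lambda)s^2+O(s^3)<0$$

for small $s$. This proves (18).

By the minimality of $k$, there is $v\in T_{k-1}$ with $\langle u,v\rangle=1$. Inserting its curve in (4) gives

$$G(t)\ge2s-Ks^2-Ks^{2^{k+1}}/t.$$

Take $s$ to be a sufficiently small constant times $t^{1/(2^{k+1}-1)}$. $\square$

## 4. Examples and Applications

The first example concerns the step sizes. In the others we assume (C1)–(C3) and (3).

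**Example 1** (the constant $\sigma^*$ is optimal). Let $\beta_n\rho_n\equiv\sigma>\sigma^*$. Take $H_1=H_2=\mathbb R^2$, $N=M=1$, $A=\mu I$, $u=0$ and $z=(0,1)$. For small $\epsilon>0$, put

$$\epsilon_1=\lambda_1\epsilon,\qquad\epsilon_2=\lambda_2\epsilon/\mu^2,\qquad n_i=\big(\sqrt{1-\epsilon_i^2},\ \epsilon_i\big).$$

With the half-spaces $\{\langle n_1,\cdot\rangle\le0\}$ in $H_1$ and $\{\langle n_2,\cdot\rangle\le0\}$ in $H_2$, the algorithm moves $z$ to $z-s$, where

$$s=\frac{\sigma\epsilon}2\,\frac{\lambda_1^2+\lambda_2^2/\mu^2}{\lambda_1^2+\lambda_2^2}\,(\lambda_1^2n_1+\lambda_2^2n_2).$$

Consequently,

$$\lim_{\epsilon\downarrow0}\frac{\|s\|^2}{2\langle s,z\rangle}=\frac{\sigma(\lambda_1^2+\lambda_2^2)}4\cdot\frac{\mu^2\lambda_1^2+\lambda_2^2}{\mu^2\lambda_1^3+\lambda_2^3}.$$

The supremum of this limit over $\mu>0$ is $\sigma/\sigma^*>1$. We can therefore fix $\mu$ and $\epsilon$ so that $\Lambda=\|z-s\|>1$.

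Let $J$ be the orthogonal reflection exchanging $z$ and $(z-s)/\Lambda$. Define

$$c_1(x)=\max\{\langle n_1,x\rangle,\langle n_1,Jx\rangle\},\qquad q_1(y)=\max\{\langle n_2,y\rangle,\langle n_2,Jy\rangle\}.$$

Then $0\in\Omega$. Since $\langle n_i,s\rangle>0$, we have $\langle n_i,Jz\rangle<\langle n_i,z\rangle$. So the half-spaces built at $z$ are the ones above. Both functions are positively homogeneous and $J$-invariant. Starting from $x_1=z$, we get $x_{n+1}=(1-\alpha_n)\Lambda Jx_n$. Hence $\|x_n\|\to\infty$ for every sequence satisfying (C2).

**Example 2** (all depths occur for one family of sets). In $\mathbb R^{m+1}$ with coordinates $\xi_0,\dots,\xi_m$ and $A=I$, consider the constraints

$$\xi_0\le0,\qquad\xi_i^2-\xi_{i-1}\le0\quad(1\le i\le m).$$

Here $\Omega=\{0\}$. For $j\le m$, the cone $T_j$ is given by $\xi_0=\dots=\xi_j=0$ and $\xi_i\ge0$ for $i<m$. The $k$-th coordinate vector thus has depth $k$. With it as the anchor, $E_n\asymp\alpha_n^{1/(2^{k+1}-1)}$, for each $k=0,\dots,m$.

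The problem in ([7], Example 1) contains two externally tangent balls, so $X_1=\{0\}$. In dimension at least three, almost every anchor has depth one, and the exact order for that problem is $\alpha_n^{1/3}$.

**Example 3** (nonsmooth and flat constraints). In $\mathbb R^2$, let $A=I$, $c_1(\xi)=\xi_1$, $q_1(\xi)=\psi(\xi_2)-\xi_1$ and $u=(0,1)$. Here $\psi$ is even, convex, nonnegative, and zero only at $0$. Both constraints are regular and separable. We have $r(\xi)\ge\psi(\xi_2)/2$, with equality when $\xi_1=\psi(\xi_2)/2$. Formula (4) and Theorem 2 give

$$E_n\asymp\alpha_n^{1/(2p-1)}\quad\text{if }\psi(s)=|s|^p,\ p\ge1,$$

$$E_n\asymp\frac1{\log(1/\alpha_n)}\quad\text{if }\psi(s)=e^{-1/|s|}\text{ near }0.$$

Thus every exponent in $(0,1]$ occurs. In the first case, (2) gives only half of the true exponent. In the second, no Hölder error bound holds and (2) does not apply.

**Example 4** (the upper bound in Theorem 1 is attained). Let $H_1=H_2=\ell^2\times\ell^2$, $A=I$ and $B=\operatorname{diag}(2^{-i})_{i\ge1}$. Let $C_1$ and $Q_1$ be the graphs of $B$ and $-B$, described by their distance functions. These constraints are regular, and $\Omega=\{0\}$.

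Take $\lambda_1=\lambda_2=\frac12$, $\beta_n\rho_n=2$, $\alpha_n=1/(n+1)$ and $u=x_1=((2^{-pi})_i,0)$, where $0<p<1$. Then $x_{n+1}=\frac12(P_{C_1}+P_{Q_1})z_n$. This operator maps $(\xi,0)$ to $((I+B^2)^{-1}\xi,0)$, and the anchoring step does not decrease any coordinate. So the $i$-th coordinate of $x_{n+1}$ is at least $(1+4^{-i})^{-n}2^{-pi}$. Choosing $4^i\asymp n$ gives $\|x_n\|\gtrsim n^{-p/2}$.

On the other hand, $r(\xi,\xi')^2\ge\frac12\|B\xi\|^2$, so

$$G(t)\le\sum_i\frac{4^{-pi}}{1+4^{-i}/(2t)}\lesssim t^p.$$

With Theorem 1, this gives $E_n\asymp\sqrt{G(\alpha_n)}\asymp n^{-p/2}$. Hence separability cannot be omitted from Theorem 2.

### 4.1. Application to Signal Recovery

Let $A$ be a matrix, let $1\le p,p'\le\infty$, and consider

$$c_1(x)=\|x\|_p-t,\qquad q_1(y)=\|y-b\|_{p'}-\epsilon,\qquad t>0,\quad\epsilon\ge0.$$

Both constraints are separable by Lemma 2. Suppose that some point satisfies both strictly. Alternatively, suppose that $p=1$, $\epsilon=0$ and the problem is consistent; this is the model of ([7], Section 4.1).

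In either case the constraints are regular, and $\operatorname{dist}(x,\Omega)\lesssim r(x)$ on bounded sets. This follows from convexity in the first case and from Hoffman's bound in the second. Remark 1(i) and Theorem 2 give $E_n\asymp\alpha_n$ for every $u\notin\Omega$. With $\alpha_n=1/(n+1)$, the number of iterations after which the error stays below a tolerance $\delta$ has exact order $1/\delta$.

## 5. Conclusions

HSRPA converges strongly on a range of step sizes whose upper limit is optimal. For an infeasible anchor and anchoring parameters satisfying (3), its error on each problem is bounded on both sides in terms of penalty gaps. For regular separable constraints, the error has exactly the order $G(\alpha_n)$. For regular quadratic and polyhedral constraints in finite dimensions, the exponent is determined by the depth of the anchor.

The constants depend on the problem. For constraints that are not separable we have only the two bounds of Theorem 1, and each of them is attained on some problem. We have not decided the borderline case $\sup_n\beta_n\rho_n=\sigma^*$.
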